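# Learning Alice's Subspace Online via Compensation-Weighted Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers save memory by letting all blocks of a weight matrix share one subspace. Alice (Gong et al., 2025) keeps per-block second moments inside this subspace and one compensation scalar per block outside it. We ask how much an optimizer must lose because the right subspace is not known in advance, and show that in online convex optimization the loss can be negligible. For $n$ blocks with $m$ rows, a deterministic optimizer that stores $O(r/\varepsilon)$ shared directions matches the AdaGrad regret bound of the best rank-$r$ subspace in hindsight within a factor $1+O(\varepsilon)$, provided $r\le\varepsilon^5m/\log^9m$. For fixed $\varepsilon$ its state has $O(mr+nr^2)$ entries. The main device is to weight each block in the tracker by its own compensation scalar. We also show that both natural alternatives fail. The leading eigenspace targeted by Alice can lose a factor $\Omega(\sqrt m)$, and a subspace of constant rank that only grows loses a power of $m$.

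## 1 Introduction

The state of an adaptive optimizer can take more memory than the model it trains. A common remedy is to keep this state only in a low-dimensional subspace and to treat the rest of the gradient more cheaply (Zhao et al., 2024; Chen et al., 2024).

Gong et al. (2025) derive such a method, Alice, from structured approximation of the Fisher information matrix (FIM). Their construction has three steps: tracking a subspace, switching some of its directions, and compensating for the gradient outside it. They prove that the compensation is optimal once the subspace is given. The target subspace is inherited from their full-rank optimizer and is the leading eigenspace of $\mathbb E[GG^\top]$.

The outcome of this construction is itself a structure, and the subspace is one of its parameters. This suggests a question: **can a low-rank optimizer do as well as if it had been told the best subspace before training?**

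Sharing is what makes this hard. The blocks may have very different scales and prefer different subspaces, and discarding one direction disturbs the stored statistics of all of them. Existing regret bounds either fix the subspace or sketch a single covariance matrix. Sketching each block separately takes $nmr$ memory, which removes the benefit of sharing.

Our contributions are:

- We identify the criterion that the shared subspace should minimize. The leading eigenspace can miss the optimum by $\Omega(\sqrt m)$, even when given $m/2$ directions against one.
- We show that switching is necessary at constant rank.
- We give an optimizer, Alice-R, that comes within $1+O(\varepsilon)$ of the best rank-$r$ subspace. It needs no horizon, gradient bound, eigengap or restart.
- We give a variant with $O(mr+n)$ state, less than Alice's, that loses only $O(\sqrt r\log m)$.

## 2 Preliminaries

### 2.1 Basic notations and setup

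The weights are $W=[W_1,\dots,W_n]$ with blocks $W_i\in\mathbb R^{m\times q_i}$. In Alice each block is one column. Wider blocks model experts or layers that share an input space. Block $i$ lies in a closed convex set $\mathcal W_i$ of spectral-norm diameter at most $D$.

In round $t$ we play $W_t$ and receive a subgradient $[G_{t,1},\dots,G_{t,n}]$ of a convex loss $f_t$, which may depend on our play. The regret is
$$\mathrm{Reg}=\max_{W^*}\sum_{t\le T}\big(f_t(W_t)-f_t(W^*)\big).$$
The accumulated FIM blocks are $H_i=\sum_tG_{t,i}G_{t,i}^\top$.

For $U\in\mathbb R^{m\times r}$ with orthonormal columns, $U_c$ is an orthonormal basis of the complement, and
$$\tau_i(U)=\operatorname{Tr}(U_c^\top H_iU_c),\qquad \mathcal T(U)=\sum_i\sqrt{\tau_i(U)}.$$
We write $M_+$ for the positive part of a symmetric matrix and $\|\cdot\|_*$ for the nuclear norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Arithmetic and eigendecompositions are exact.

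### 2.2 Preconditioned updates and their regret

Given $A_{t,i}\succ0$ and a learning rate $\lambda$, the update is
$$W_{t+1,i}=\operatorname*{arg\,min}_{W\in\mathcal W_i}\ \lambda\langle G_{t,i},W\rangle+\tfrac12\|A_{t,i}^{1/2}(W-W_{t,i})\|_F^2.\tag{1}$$
We set $A_{0,i}=0$. A block with zero gradient is skipped and keeps its previous $A$. The standard mirror descent argument (App. A.1) gives
$$\mathrm{Reg}\le\frac{D^2}{2\lambda}\,\mathrm{Move}+\frac\lambda2\,\mathrm{Fit},\tag{2}$$
where
$$\mathrm{Move}=\sum_{t,i}\operatorname{Tr}(A_{t,i}-A_{t-1,i})_+,\qquad \mathrm{Fit}=\sum_{t,i}\operatorname{Tr}(G_{t,i}^\top A_{t,i}^{-1}G_{t,i}).$$
We call $\sqrt{\mathrm{Move}\cdot\mathrm{Fit}}$ the *certificate*. For a fixed preconditioner, minimizing it is equivalent to minimizing the whitening criterion of PSGD (Li, 2017; Liu et al., 2026).

## 3 The structure behind Alice

**Table 1.** Guarantees relative to the AdaGrad bound for the best rank-$r$ subspace. The lower bounds already hold for $r=1$.

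| Subspace | State | Factor |
|---|---|---|
| None (full blocks) | $nm^2$ | at most $1$ |
| Best one, given in advance | $O(mr+nr^2)$ | $1$ |
| Leading $p$ eigenvectors | any | $\Omega(\min\{\sqrt m,\sqrt{n/p}\})$ |
| Rank $p$, only growing | any | $\Omega(m^{1/(2p+2)}/\sqrt p)$ in the certificate |
| **Alice-R** | $O(mr/\varepsilon+nr^2/\varepsilon^2)$ | $1+O(\varepsilon)$ if $r\le\varepsilon^5m/\log^9m$ |
| **Alice-R0** | $O(mr+n)$ | $O(\sqrt r\log m)$ |

### 3.1 Shared subspace with per-block compensation

Consider the family
$$\mathcal H(U)=\{A_i=UK_iU^\top+\eta_iU_cU_c^\top:\ K_i\succ0,\ \eta_i>0\}.$$
Alice's preconditioner is the case in which every core $K_i$ is diagonal. Allowing general cores only strengthens the benchmark.

**Proposition 1 (Value of a subspace).** The infimum of the certificate over fixed members of $\mathcal H(U)$ is
$$\mathcal B(U)=\sum_i\operatorname{Tr}\big[(U^\top H_iU)^{1/2}\big]+\sqrt{m-r}\;\mathcal T(U).$$
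It is approached by $K_i=(U^\top H_iU)^{1/2}$ and $\eta_i=\sqrt{\tau_i(U)/(m-r)}$.

These $\eta_i$ reproduce the optimal compensation of Gong et al. Our benchmark is
$$\mathcal B_r=\min_{U\in\mathbb R^{m\times r}}\mathcal B(U).$$
If the minimizer is known in advance, AdaGrad restricted to $\mathcal H(U)$ has regret at most $(\frac{D^2}{2\lambda}+\lambda)\mathcal B_r$, up to a damping term (Xie et al., 2025).

### 3.2 The leading eigenspace: a wrong target

The leading eigenspace of $\sum_iH_i$ minimizes $\sum_i\tau_i$, whereas compensation pays for $\sum_i\sqrt{\tau_i}$. One large block can therefore take the whole subspace at the expense of all the others.

**Proposition 2 (Failure of the leading eigenspace).** Let $m\ge4$, $n\ge2$, $1\le p\le m/2$, and $\chi=\min\{\sqrt m,\sqrt{n/p}\}$.

(a) There are $H_i$ whose sum has leading $p$ eigenvectors $U$ with $\mathcal B(U)=\Omega(\chi)\,\mathcal B_1$.

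(b) For square blocks and $D=2$, there are convex losses with the following property. Every optimizer (1) that uses $\mathcal H(U_t)$, with $U_t$ the leading $p$ eigenvectors of the running sum and with nondecreasing $\eta_i$, has regret $\Omega(\chi)\,\mathcal B_1$.

### 3.3 Growing subspaces: why switching is needed

One could protect the stored statistics by only ever adding directions. This also fails.

**Proposition 3 (Failure without switching).** Let $p\ge1$ and $m\ge4^{p+1}$. Suppose a deterministic optimizer, after seeing each gradient, picks a member of $\mathcal H(U_t)$, where the spans of the $U_t$ are increasing and have dimension at most $p$. Then some gradient sequence for a single column forces
$$\sqrt{\mathrm{Move}\cdot\mathrm{Fit}}\ \ge\ \frac{m^{1/(2p+2)}}{5\sqrt p}\,\mathcal B_1 .$$

A bounded ratio without switching thus needs $p=\Omega(\log m/\log\log m)$.

## 4 Alice-R: a low-rank optimizer from reweighted tracking

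Fix $r\ge1$ and $0<\varepsilon\le1/500$, and set
$$\ell=\lceil r/\varepsilon\rceil,\qquad L=\lceil\log_2m\rceil,\qquad N=\ell L,\qquad \mu=\varepsilon^2/m.$$
We assume $\ell\le m/2$ throughout. The state starts at zero and has four parts:

- a tracking matrix $C\succeq0$;
- an orthogonal projector $P$ onto the active subspace, with $Q=I-P$;
- a core $K_i=PK_iP$ for each block;
- a residual scale $\rho_i\ge0$ for each block, with $R=\sum_i\rho_i$.

To *refresh* $\theta$ means to set it to the smallest number $2^j$, $j\in\mathbb Z$, that is at least $R/N$.

### 4.1 Tracking: weighting blocks by their compensation

Linearizing $\sum_i\sqrt{\tau_i}$ gives block $i$ a weight proportional to $1/\sqrt{\tau_i}$, that is, to its compensation step size. We use $1/\rho_i$ as an online substitute.

> **Algorithm 1: Tracking** (block $i$, $X=G_{t,i}G_{t,i}^\top\neq0$)
>
> 1. Set $\rho_i\leftarrow(\rho_i^2+\mu\operatorname{Tr}X)^{1/2}$ and refresh $\theta$. Put $k=\lceil\operatorname{Tr}X/\theta^2\rceil$ and $Z=X/k$. Repeat lines 2–5 a total of $k$ times.
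> 2. **Charge.** Refresh $\theta$. Put $\kappa=\theta^2\operatorname{Tr}[Z(C+\theta^2I)^{-1}]$ and set $\rho_i\leftarrow(\rho_i^2+\kappa)^{1/2}$.
> 3. **Insert.** Set $C\leftarrow C+\frac{\theta}{\rho_i}(PZP+QZQ)$.
> 4. **Decay.** Diagonalize $C+\theta^2I$ in a basis that also diagonalizes $P$, with eigenvalues $s_1\ge\dots\ge s_m$. Put $\gamma=s_{2\ell}/\theta^2$. For $j>\ell$, replace $s_j$ by $\max\{s_j/\gamma,\theta^2\}$, and update $C$ accordingly.
> 5. **Admit.** Add to the range of $P$ all eigenvectors of $QCQ$ with eigenvalue above $\varepsilon\theta^2$.

Line 3 drops the cross terms between the active subspace and its complement, so $C$ and $P$ always commute. As in Alice, a leading group of directions is protected and the others compete for the remaining slots. The split into $k$ pieces only matters for unusually large gradients, and $k\le1+N^2/\mu$ always.

Let $P_{t,i}$ be the projector when Algorithm 1 returns. Bars denote values at the end of the run.

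**Theorem 4.1 (Tracking).** For every $U\in\mathbb R^{m\times r}$,
$$\sum_t\|(I-P_{t,i})G_{t,i}\|_F^2\le(1+\varepsilon)\bar\rho_i^2,\qquad \bar R\le(1+O(\varepsilon))\Big(\mathcal T(U)+\frac{\varepsilon}{\sqrt m}\sum_i\sqrt{\operatorname{Tr}H_i}\Big).$$

### 4.2 Switching: evicting directions that have decayed

After a block has been updated, we evict each vector $v$ of an orthonormal basis of $\operatorname{range}(P)\cap\ker C$:
$$P\leftarrow P-vv^\top,\qquad K_j\leftarrow PK_jP\quad\text{for every block }j.\tag{3}$$
Afterwards $\operatorname{rank}P\le\operatorname{rank}C\le2\ell$.

To measure the damage we define a matrix $Y_i$, which the algorithm does not store. Whenever block $i$ is updated, the columns of $P_{t,i}G_{t,i}$ are appended to $Y_i$. Each eviction replaces $Y_i$ by $(I-vv^\top)Y_i$. With $Y_i$ taken just before each eviction, put
$$E_i=\sum_{\text{evictions}}\|Y_i^\top v\|,\qquad E=\sum_iE_i .$$

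**Theorem 4.2 (Switching).** For every $U\in\mathbb R^{m\times r}$,
$$E=O\big(\varepsilon^{-1}\sqrt\ell\,L^{9/2}\,(\mathcal T(U)+\bar R)\big).$$

The obstacle here is that a block fitted well by the current subspace receives a very large weight, even if it is an outlier for $U$. Lemma 4 shows that such blocks cannot fill the protected slots.

### 4.3 Compensation and the Alice-R optimizer

The scales that weight the tracker also provide the compensation.

> **Algorithm 2: Alice-R.** In each round $t$, for each block $i$ with $G_{t,i}\ne0$:
>
> 1. Run Algorithm 1 on $X=G_{t,i}G_{t,i}^\top$.
> 2. Set $K_i\leftarrow(K_i^2+PXP)^{1/2}$.
> 3. Apply (1) with $A_{t,i}=K_i+(\rho_i/\sqrt m)I$.
> 4. Evict according to (3).

Between block updates the state has $O(m\ell+n\ell^2)$ entries. During an update the algorithm works in the span of $C$ and $G_{t,i}$, which has dimension at most $2\ell+q_i$. Apart from the projection in (1), each update takes polynomial time.

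**Theorem 4.3 (Matching the best subspace).** For every sequence of convex losses and every $T$, Alice-R satisfies $\max\{\mathrm{Move},\mathrm{Fit}/2\}\le(1+\delta)\mathcal B_r$, where
$$\delta=O\Big(\varepsilon+\varepsilon^{-3/2}\sqrt{r/m}\,\log^{9/2}m\Big).$$
Consequently,
$$\mathrm{Reg}\le(1+\delta)\Big(\frac{D^2}{2\lambda}+\lambda\Big)\mathcal B_r .$$
In particular, $\delta=O(\varepsilon)$ when $r\le\varepsilon^5m/\log^9m$.

Switching enters only the lower-order term because it costs about $\sqrt\ell$ per unit of residual, while the benchmark already pays $\sqrt m$.

**A variant with scalar cores.** Put $\nu=\ell L^2/\varepsilon$. Alice-R0 uses the same tracker, but replaces $K_i$ by $k_iP$ with $k_i^2=\nu^{-1}\sum_{s\le t}\|G_{s,i}\|_F^2$.

**Theorem 4.4 (Two numbers per block).** With $\varepsilon=1/500$, Alice-R0 has $O(mr+n)$ state and
$$\mathrm{Reg}\le O(\sqrt r\log m)\Big(\frac{D^2}{2\lambda}+\lambda\Big)\mathcal B_r .$$

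## 5 Related Work

**Structured and low-rank optimizers.** AdaGrad (Duchi et al., 2011) extends to any fixed matrix subalgebra (Xie et al., 2025). This covers each $\mathcal H(U)$, but not their union. Sketchy (Feinberg et al., 2023) and its refinements (Yang et al., 2026) use Frequent Directions (Liberty, 2013) to sketch one covariance or Kronecker factor at a time. He et al. (2025) show that GaLore can fail to converge and repair it with random subspaces. LDAdam (Robert et al., 2025) transfers optimizer states between subspaces, as we do in (3). To our knowledge, none of these results competes with the best subspace shared by separately adapted blocks.

**Robust and online subspace approximation.** Minimizing $\mathcal T(U)$ includes $\ell_1$ subspace approximation, which is NP-hard (Clarkson and Woodruff, 2015). Inverse-residual weights are the usual offline heuristic for it (Lerman and Maunu, 2018). The online relative-error methods of Bhaskara et al. (2019) and Woodruff and Yasuda (2023) are randomized and keep a logarithmic or larger multiple of $r$ directions. Proposition 3 adapts the idea behind the lower bound of Bhaskara et al., and Proposition 2(b) adapts an example of Streeter and McMahan (2010).

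**Sources of the tracker.** Admitting a direction once its residual crosses a threshold comes from online PCA (Boutsidis et al., 2015). Protecting the leading part of a sketch is due to Desai et al. (2016). Log-determinant accounting is used by Cohen et al. (2016), and our decay is a multiplicative analogue of rent in file caching (Young, 2002). The new parts are the coupling of the weights to the compensation, the resulting $1+O(\varepsilon)$ bound at rank $O(r/\varepsilon)$, and the control of switching damage across all blocks.

## 6 Conclusion

The subspace in Alice's structure can be learned online at almost no cost in the regret bound. The design lesson is that compensation should feed back into tracking.

The result has limits. The constants and logarithms in Theorem 4.3 make it an asymptotic statement. We use accumulated sums without momentum and report no experiments. As with full-matrix AdaGrad, the regret bound is most informative for wide blocks, since for single columns one scalar step size per column already has a smaller worst-case bound. Finally, Theorem 4.3 stores $O(r^2)$ numbers per block where Alice stores $O(r)$. We do not know whether a polynomial-time method with $O(r)$ numbers per block can match the best diagonal cores within a constant.

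## Appendix A: Theory and proof

### A.1 Proofs for Sections 2 and 3

**Proof of (2).** Fix a block and put $\Delta_t=W_{t,i}-W_i^*$. The update (1) projects $W_{t,i}-\lambda A_t^{-1}G_t$ onto $\mathcal W_i$ in the norm $\|A_t^{1/2}\cdot\|_F$. Projection is nonexpansive, so
$$2\lambda\langle G_t,\Delta_t\rangle\le\|A_t^{1/2}\Delta_t\|_F^2-\|A_t^{1/2}\Delta_{t+1}\|_F^2+\lambda^2\operatorname{Tr}(G_t^\top A_t^{-1}G_t).$$
The first two terms sum to at most $\sum_t\operatorname{Tr}[(A_t-A_{t-1})\Delta_t\Delta_t^\top]$. Now use $0\preceq\Delta_t\Delta_t^\top\preceq D^2I$ and convexity. ∎

**Proof of Proposition 1.** The family is a cone and $\sqrt{xy}=\inf_{c>0}(cx+y/c)/2$. So we may instead minimize $\frac12\sum_i[\operatorname{Tr}A_i+\operatorname{Tr}(H_iA_i^{-1})]$. This separates over the $K_i$ and $\eta_i$. Each $\eta_i$ is found by the AM–GM inequality, and each $K_i$ by the identity
$$\operatorname{Tr}K+\operatorname{Tr}(MK^{-1})-2\operatorname{Tr}M^{1/2}=\|K^{1/2}-K^{-1/2}M^{1/2}\|_F^2.\qquad∎$$

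**Proof of Proposition 2.** (a) Take $H_1=2\sum_{j\le p}e_je_j^\top$ and $H_i=e_me_m^\top/(n-1)$ for $i\ge2$. The leading eigenspace is spanned by $e_1,\dots,e_p$, and its value is at least $\sqrt{(n-1)m/2}$. Choosing $e_m$ instead gives $\mathcal B_1\le\sqrt{n-1}+\sqrt{2pm}$.

(b) Put $m'=m-p-1\ge m/4$ and take an even $T_0\ge m'$. Let $a=((n-1)T_0)^{-1/2}$ and $b=a/\sqrt{m'T_0}$.

Block 1 has domain $\{0\}$ and receives the gradient $H_1^{1/2}$ in round 1. Every other block starts at zero. It ranges over the diagonal matrices with entries in $[-1,1]$ whose first $p$ entries vanish. For $T_0$ rounds its loss is $a|W_{mm}|$, with subgradient $+a$ at zero. For $T_0$ further rounds its loss is $b\sum_{p<j<m}(1-W_{jj})$. All losses are nonnegative, and one comparator makes them all zero.

The leading eigenspace is spanned by $e_1,\dots,e_p$ in every round. Each block $i\ge2$ therefore runs clipped gradient descent with nonincreasing step sizes. Let $\alpha$ be its step size in round $T_0$.

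- If $T_0b\alpha\le1/2$, then $W_{jj}\le1/2$ throughout for $p<j<m$. The second half costs at least $T_0bm'/2=a\sqrt{m'T_0}/2$.
- Otherwise, consecutive values of $W_{mm}$ in the first half differ by at least $\min\{a\alpha,1\}\ge\frac12\sqrt{m'/T_0}$. Pairing the rounds shows that this half costs at least $a\sqrt{m'T_0}/4$.

The total regret is thus at least $\frac14\sqrt{(n-1)m'}$. As $T_0\to\infty$ the $H_i$ converge to those of (a), so a large $T_0$ proves the claim. ∎

**Proof of Proposition 3.** Put $\beta=m^{1/(2p+2)}\ge2$ and $g_{-1}=0$, and regard the initial subspace as $\{0\}$. For $k=0,1,\dots$, choose a unit vector $v_k$ orthogonal to the current subspace and to $v_0,\dots,v_{k-1}$, and send the gradient $g_k=\beta g_{k-1}+v_k$. Stop at the first $k$ at which the subspace does not grow. Then $k\le p$, and the component of $g_k$ outside the subspace has norm at least 1. With $\eta$ the last compensation scalar, $\mathrm{Move}\ge(m-p)\eta$ and $\mathrm{Fit}\ge1/\eta$.

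For $j<k$ we have $\|g_j-\beta^{j-k}g_k\|\le2/\beta$. Also $\sum_j\|g_j\|^2\le4\beta^{2p}$. The line through $g_k$ therefore gives
$$\mathcal B_1\le2\beta^p+2\sqrt{pm}/\beta\le4\sqrt{pm}/\beta.$$
Since $m-p\ge15m/16$, the claim follows. ∎

### A.2 Basic properties of the tracker

A *visit* is one pass through lines 1–4 of Algorithm 2. A *piece* is one pass through lines 2–5 of Algorithm 1. A *phase* consists of all pieces with the same $\theta$. An eviction belongs to the phase of the preceding piece.

The quantities $\rho_i$ and $\theta$ never decrease. We write $S=C+\theta^2I$. The assumption $\ell\le m/2$ gives $1/\varepsilon\le m/2$, $N\le m^2/2$ and $1/\mu\le m^3/4$. We often use
$$(x^2-y^2)/x\le2(x-y)\qquad(x\ge y\ge0,\ x>0).\tag{4}$$
For a piece, with $\rho_i$ taken after its charge, put
$$\tilde Z=PZP+QZQ,\qquad w=\theta/\rho_i,\qquad h=\kappa/(\theta\rho_i).$$

**Lemma 1 (One piece).**

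(a) Before the insertion, $Z\preceq2\tilde Z$, $\ w\operatorname{Tr}(\tilde ZS^{-1})=w\operatorname{Tr}(ZS^{-1})=h\le1$, and $\operatorname{Tr}(QZ)\le(1+\varepsilon)\kappa$.

(b) The sum of $\operatorname{Tr}Z/\rho_i$ over the pieces of block $i$ so far is at most $2/\mu$ times the current $\rho_i$.

(c) Once the piece has refreshed $\theta$, and until it ends, $N\theta/2\le R\le2N\theta$ and $S\preceq m^5\theta^2I$.

(d) The decay $S\mapsto S'$ leaves $\operatorname{rank}C\le2\ell$ and satisfies
$$S/\gamma\preceq S'\preceq S,\qquad \ln\frac{\det S}{\det S'}\ge\ell\ln\gamma,\qquad \|S-S'\|_{\rm op}\le s_{\ell+1}\ln\gamma.$$

*Proof.* (a) We have $2\tilde Z-Z=(P-Q)Z(P-Q)\succeq0$. The two traces agree because $S$ commutes with $P$. Since $\kappa\le\operatorname{Tr}Z\le\theta^2$ and $\rho_i\ge\sqrt\kappa$, we get $h\le1$. Admission leaves $QCQ\preceq\varepsilon\theta^2I$, and evictions and increases of $\theta$ preserve this. Hence $Q\preceq(1+\varepsilon)\theta^2S^{-1}$.

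(b) Line 1 raises $\rho_i^2$ by $\mu\operatorname{Tr}X$ before any piece of $X$ is processed. Apply (4) to these increases.

(c) After the refresh, $N\theta/2<R\le N\theta$, and the charge adds at most $\sqrt\kappa\le\theta$ to $R$. By (b), $\operatorname{Tr}C\le2\theta R/\mu\le4N\theta^2/\mu\le m^5\theta^2/2$.

(d) The first $\ell$ eigenvalues are unchanged. The next $\ell$ are divided by exactly $\gamma$. The rest are divided by at most $\gamma$ and become $\theta^2$. Finally, $1-1/\gamma\le\ln\gamma$. ∎

**Lemma 2 (One phase).** In each phase, $\sum\ln\gamma\le14L$, and at most $10N/\varepsilon$ directions are admitted.

*Proof.* By (4) and Lemma 1(c), $\sum h\le4N$ over the phase.

The nonnegative quantity $\ln\det(S/\theta^2)$ starts the phase at no more than $2\ell\cdot5\ln m\le10N$. By concavity, an insertion raises it by at most $h$. A decay lowers it by at least $\ell\ln\gamma$. Thus $\ell\sum\ln\gamma\le14N$.

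The nonnegative quantity $\ln\det(I+QCQ/\theta^2)$ starts at no more than $2\ell\varepsilon\le N$. An insertion raises it by at most $h$, and decays and evictions do not raise it. Each admitted direction lowers it by at least $\ln(1+\varepsilon)\ge\varepsilon/2$. ∎

Call a visit *old* if $R\le m^{-6}\bar R$ at its end, and *recent* otherwise. Recall that $\nu=\ell L^2/\varepsilon$, so $\nu\le m^4$.

**Lemma 3 (Old and recent visits).** The recent visits meet at most $10L$ phases and contain $O(\nu)$ admissions and evictions. The sum of $R/\sqrt\mu$ over all admissions and evictions in old visits is $O(\bar R)$.

*Proof.* After line 1 of Algorithm 1, a visit raises $\rho_i^2$ by at most $\operatorname{Tr}X\le\rho_i^2/\mu$. So it multiplies $R$ by at most $\sqrt{2/\mu}\le m^2$. All recent pieces therefore have $m^{-8}\bar R/N\le\theta\le2\bar R/N$, which allows at most $8L+2$ values of $\theta$. Lemma 2 bounds the admissions, and the evictions exceed them by at most $2\ell$.

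Any phase has at most $m+20N/\varepsilon=O(m^3)$ admissions and evictions, each with $R\le2N\theta$. The distinct values of $N\theta$ in old visits sum to at most $4m^{-6}\bar R$. Since $1/\sqrt\mu\le m^{3/2}$, the last claim follows. ∎

We need one matrix identity. Let $O$ be an orthonormal basis of the range of $S^{-1/2}U$. This range is the orthogonal complement of the range of $S^{1/2}U_c$. Adding the two projectors gives
$$S^{-1}=U_c(U_c^\top SU_c)^{-1}U_c^\top+S^{-1/2}OO^\top S^{-1/2}.\tag{5}$$

### A.3 Proof of Theorem 4.1

The projector only grows during Algorithm 1. Summing Lemma 1(a) over the pieces of a visit gives
$$\|(I-P_{t,i})G_{t,i}\|_F^2\le(1+\varepsilon)\cdot(\text{increase of }\rho_i^2\text{ in the visit}).\tag{6}$$
This proves the first claim.

For the second, use the potential
$$\Phi=-\ln\det(\theta^2U^\top S^{-1}U).$$
It is increasing in $S$, and it lies in $[0,5rL]$ by Lemma 1(c). Let $\Delta\Phi\ge0$ be its increase at an insertion.

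Put $B=\frac w2S^{-1/2}ZS^{-1/2}$. Then $\operatorname{Tr}B=h/2\le\frac12$, so $(I+B)^{-1}\preceq I-\frac23B$. The inserted matrix dominates $\frac w2Z$, and therefore
$$\Delta\Phi\ge-\ln\det\big(O^\top(I+B)^{-1}O\big)\ge\tfrac23\operatorname{Tr}(O^\top BO).$$
Take the inner product of (5) with $\theta^2Z$ and use $S\succeq\theta^2I$:
$$\kappa\le\operatorname{Tr}(U_c^\top ZU_c)+\frac{2\theta^2}{w}\operatorname{Tr}(O^\top BO)\le\operatorname{Tr}(U_c^\top ZU_c)+3\bar\rho_i\,\theta\,\Delta\Phi .$$

Let $\Gamma_i$ be the sum of $\theta\,\Delta\Phi$ over the pieces of block $i$. Adding up all increases of $\rho_i^2$ gives $\bar\rho_i^2\le\tau_i+\mu\operatorname{Tr}H_i+3\bar\rho_i\Gamma_i$. Hence
$$\bar\rho_i\le\sqrt{\tau_i}+\sqrt{\mu\operatorname{Tr}H_i}+3\Gamma_i .$$

A decay lowers $\Phi$ by at most $r\ln\gamma$. By Lemma 2, the increases of $\Phi$ within a phase total at most $5rL+14rL=19rL$. The distinct values of $\theta$ sum to at most $2\bar\theta\le4\bar R/N$. So
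$$\sum_i\Gamma_i\le76\,rL\bar R/N\le76\,\varepsilon\bar R.$$
We conclude that $(1-228\varepsilon)\bar R\le\mathcal T(U)+\sqrt\mu\sum_i\sqrt{\operatorname{Tr}H_i}$. ∎

### A.4 Proof of Theorem 4.2

**Lemma 4 (Few heavy directions).** There is $\sigma=O(\sqrt L\,(\mathcal T(U)+\bar R)/\ell)$ such that $s_{\ell+1}\le2\sigma^2$ at every decay.

*Proof.* For a piece, put $b=\operatorname{Tr}(U_c^\top\tilde ZU_c)$. Let $\Xi$ be the sum of $\sqrt{b\kappa}/\rho_i$ over all pieces, and set $\sigma=\bar\theta+4\Xi/\ell$. Consider
$$\Psi=\ln\det(I+U_c^\top CU_c/\sigma^2).$$
It starts at zero, and decays do not raise it. By concavity, an insertion raises it by at most
$$w\operatorname{Tr}\big[\tilde Z\,U_c(U_c^\top CU_c+\sigma^2I)^{-1}U_c^\top\big].$$
This expression is at most $wb/\sigma^2$. By $\sigma\ge\theta$, (5) and Lemma 1(a), it is also at most $h$. It is therefore at most the geometric mean of the two bounds, which is $\sqrt{b\kappa}/(\rho_i\sigma)$.

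Hence $\Psi\le\Xi/\sigma\le\ell/4$ at all times. By Cauchy interlacing, $C$ has at most $r+\ell/(4\ln2)\le\ell$ eigenvalues above $\sigma^2$. This gives $s_{\ell+1}\le\sigma^2+\theta^2\le2\sigma^2$.

It remains to bound $\Xi$. Fix a block $i$. Since $b,\kappa\le\operatorname{Tr}Z$, Lemma 1(b) shows that its pieces with $\rho_i\le\mu\bar\rho_i$ contribute at most $2\bar\rho_i$. Over its remaining pieces,
$$\sum\kappa/\rho_i^2\le1+2\ln(1/\mu)=O(L),$$
because the first term is at most 1 and each later term is at most the corresponding increase of $\ln\rho_i^2$. Moreover, writing $Z=zz^\top$ and $Pz=z-Qz$,
$$b=\|U_c^\top Pz\|_F^2+\|U_c^\top Qz\|_F^2\le2\|U_c^\top z\|_F^2+3\|Qz\|_F^2 .$$
By Lemma 1(a), $\sum b\le2\tau_i+6\bar\rho_i^2$. Cauchy–Schwarz now gives $\Xi=O(\sqrt L(\mathcal T(U)+\bar R))$. Finally, $\bar\theta\le2\bar R/\ell$. ∎

**Old gradients.** Line 1 of Algorithm 1 ensures that $\sum_i\|Y_i\|_F\le R/\sqrt\mu$ at all times. By Lemma 3, evictions in old visits contribute $O(\bar R)$ to $E$. At each of the $O(\nu)$ recent evictions, the columns appended during old visits contribute at most $m^{-6}\bar R/\sqrt\mu$. This again totals $O(\bar R)$.

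**Recent gradients.** For a recent visit $s$, let $y_s$ be the current value of the columns it appended, and let $w_s$ be the smallest $w$ among its pieces. Put $M=\sum_sw_sy_sy_s^\top$. Let $d$ be the sum of $\|S-S'\|_{\rm op}$ over the recent decays so far. We claim that whenever Algorithm 1 is not running,
$$M\preceq2(C+dI).\tag{7}$$

Initially $M=0$. During visit $s$, Algorithm 1 raises $C+dI$ by at least $\sum w\tilde Z\succeq w_sX/2$. So $M+w_sX\preceq2(C+dI)$ when it returns. Compress both sides by $P$. The left side becomes the new $M$. The right side can only decrease, because $P$ commutes with $C$. Each eviction is another compression of the same kind. This proves (7).

An evicted vector has $Cv=0$, so $v^\top Mv\le2d$. Lemmas 1(d), 2, 3 and 4 give $d=O(L^2\sigma^2)$.

Let $\pi_i$ be the largest value of $\rho_i/\theta$ over the recent pieces of block $i$, or zero if there are none. Bound $\pi_i$ by the sum, over recent phases, of $\rho_i/\theta$ at the last piece of the phase. Lemmas 1(c) and 3 then give $\sum_i\pi_i\le20NL$. Every recent visit $s$ to block $i$ has $1/w_s\le\pi_i$. By Cauchy–Schwarz, the recent columns contribute at most
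$$\sum_i\Big(\pi_i\sum_{s\text{ visits }i}w_s\|y_s^\top v\|^2\Big)^{1/2}\le\Big(2d\sum_i\pi_i\Big)^{1/2}=O(\sqrt\ell\,L^2\sigma)$$
to each eviction. There are $O(\ell L^2/\varepsilon)$ recent evictions, and the bound on $\sigma$ in Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 4.3

Let $U$ attain $\mathcal B_r$, and write $\mathcal T=\mathcal T(U)$. Put
$$F=\sum_i\sqrt{\operatorname{Tr}H_i}\le\sum_i\Big(\sqrt{\operatorname{Tr}(U^\top H_iU)}+\sqrt{\tau_i}\Big)\le\mathcal B_r.$$
Since $r\le\varepsilon m/2$, Theorem 4.1 gives
$$\sqrt m\,\bar R\le\sqrt{m-r}\,\mathcal T+O(\varepsilon)\mathcal B_r,\qquad \mathcal T+\bar R=O(\mathcal B_r/\sqrt m).\tag{8}$$

The square root is operator monotone, so line 2 of Algorithm 2 replaces a core $K$ by $K'=K+\Delta$ with $\Delta\succeq0$. Let $V_i$ be the sum of $\operatorname{Tr}\Delta$ over the visits to block $i$, and put $V=\sum_iV_i$.

**Fit.** The matrix $A=K'+(\rho_i/\sqrt m)I$ commutes with $P$, so
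$$\operatorname{Tr}(XA^{-1})=\operatorname{Tr}(PXPA^{-1})+\sqrt m\,\operatorname{Tr}(QX)/\rho_i .$$
Since $PXP=K'\Delta+\Delta K'-\Delta^2$ and $0\preceq K'A^{-1}\preceq I$, the first term is at most $2\operatorname{Tr}\Delta$. Applying (6) and (4) to the second term gives
$$\mathrm{Fit}\le2V+2(1+\varepsilon)\sqrt m\,\bar R.\tag{9}$$

**Move.** We always have $K_i^2\preceq Y_iY_i^\top$. Line 2 adds the same matrix to both sides, and evictions preserve the inequality because $(PKP)^2\preceq PK^2P$. In particular, $\|K_iv\|\le\|Y_i^\top v\|$.

Put $a=(I-vv^\top)K_iv$. Evicting $v$ changes $K_i$ by
$$-(va^\top+av^\top)-(v^\top K_iv)\,vv^\top .$$
The positive part of this change has trace at most $\|a\|\le\|Y_i^\top v\|$. The trace of $K_i$ falls by $v^\top K_iv\le\|Y_i^\top v\|$. Since $\operatorname{Tr}(\cdot)_+$ is subadditive,
$$\mathrm{Move}\le V+E+\sqrt m\,\bar R,\qquad V_i\le\operatorname{Tr}\bar K_i+E_i\le\|\bar Y_i\|_*+E_i.\tag{10}$$

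**The cores.** Let $\mathbf G_i=[G_{1,i},\dots,G_{T,i}]$, and let $\mathbf D_i$ collect the residuals $(I-P_{t,i})G_{t,i}$ in the same way. Up to zero columns, $\bar Y_i$ equals $\mathbf G_i-\mathbf D_i$ minus rank-one terms whose nuclear norms sum to $E_i$.

Split $\mathbf G_i=UU^\top\mathbf G_i+U_cU_c^\top\mathbf G_i$ and multiply by $\bar P$, which fixes $\bar Y_i$ and has rank at most $2\ell$. Theorem 4.1 gives $\|\mathbf D_i\|_F\le2\bar\rho_i$, so
$$\|\bar Y_i\|_*\le\operatorname{Tr}\big[(U^\top H_iU)^{1/2}\big]+\sqrt{2\ell}\,(\sqrt{\tau_i}+2\bar\rho_i)+E_i .$$

Combining this with (8), (9) and (10),
$$\max\{\mathrm{Move},\mathrm{Fit}/2\}\le(1+O(\varepsilon))\mathcal B_r+\sqrt{2\ell}\,(\mathcal T+2\bar R)+3E .$$
By Theorem 4.2 and (8), the last two terms are $O(\varepsilon^{-1}\sqrt{\ell/m}\,L^{9/2})\,\mathcal B_r$. The regret bound follows from (2). ∎

### A.6 Proof of Theorem 4.4

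The tracker does not use the cores, so Lemma 3, (6) and (8) still apply. By (4), the active part of $\mathrm{Fit}$ is at most $\sum\operatorname{Tr}X/k_i\le2\sqrt\nu F$. The remaining part is at most $2(1+\varepsilon)\sqrt m\,\bar R$, as in (9).

For $\mathrm{Move}$, follow the matrices $k_iP+(\rho_i/\sqrt m)I$ through the run, raising $k_i$ at the start of each visit. There are four kinds of change:

- Increases of the $k_i$ cost at most $2\ell F/\sqrt\nu$ in total.
- Increases of the $\rho_i$ cost $\sqrt m\,\bar R$.
- Evictions cost nothing.
- Each admission costs $\sum_ik_i\le\min\{F/\sqrt\nu,\ R/\sqrt\mu\}$. By Lemma 3, admissions cost $O(\sqrt\nu F+\bar R)$ in total.

Both $\mathrm{Move}$ and $\mathrm{Fit}$ are therefore $O(\sqrt\nu\,\mathcal B_r)$. Since $\sqrt\nu=O(\sqrt r\log m)$, the claim follows from (2). ∎
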